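# Lifted EXTRA: log-concave sampling by a single convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized samplers are usually built by adding Gaussian noise to every step of a decentralized optimization method. Their guarantees have an error floor that depends on the stepsize and the network, even when the underlying method, such as EXTRA, is exact. We show that sampling reduces to optimization itself. Each agent replaces its potential $f_i$ on $\mathbb R^d$ by a random convex function on $\mathbb R^{Md}$, using private noise that is drawn once. The strong convexity and smoothness constants do not change. A fixed linear image of the minimizer of the sum has law $\propto e^{-\sum_i f_i}$, up to relative 2-Wasserstein error $\varepsilon$, with only $M=O(\log^4(\kappa/\varepsilon))$, where $\kappa$ is the condition number. Hence every distributed optimization method is a sampler in the same communication model, with polylogarithmic overhead. In particular, EXTRA samples at a linear rate with a constant stepsize. The reduction also covers nonsmooth and constrained potentials: an almost uniform point of a polytope can be read off one linear program with $\tilde O(d)$ variables. The construction is a quantitative, finite-dimensional form of Parisi–Sourlas dimensional reduction.

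## 1 Introduction

Large datasets are often held by many owners who cannot pool them. For point estimation this situation is well understood, and optimal algorithms are known for many kinds of networks. Bayesian inference is much less developed, because each optimization method has had to be converted into a sampler and analyzed again; see e.g. [GGHZ21, GIWZ24, IZ26].

The problem is the following. There are $N$ agents, and agent $i$ alone has access to a function $f_i$ on $\mathbb R^d$, typically its negative log-likelihood plus a share of the negative log-prior. The agents want to sample from
$$\pi_f(x)\propto e^{-f(x)},\qquad f:=\sum_{i=1}^N f_i .$$
Gürbüzbalaban, Islam, Wang and Zhu [GIWZ24] sought a sampler that inherits the exactness of EXTRA [SLWY15]. Their bound for generalized EXTRA stochastic gradient Langevin dynamics (EXTRA SGLD) still has a term of order $\sqrt{\eta d}$ at stepsize $\eta$, so it requires polynomially many rounds in $d/\varepsilon$. This paper leaves the optimization method unchanged and randomizes its input. The contributions are as follows.

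First, we construct a lifting $f_i\mapsto F_i$ such that the minimizer of $\sum_iF_i$ yields a sample from $\pi_f$ (Theorem 4). This is the main result. The lifting preserves the strong convexity and smoothness constants and multiplies the dimension by $O(\log^4(\kappa/\varepsilon))$. It needs no communication, no shared randomness, and no knowledge of $N$ or of the network.

Second, we deduce that any distributed optimization protocol can be used as a sampler (Corollary 5). For EXTRA with full gradients, the remaining error does not depend on the stepsize, the network or the heterogeneity of the data (Theorem 6). Known optimization rates for fixed networks, time-varying networks, partial participation and similar data all become sampling rates, with no polynomial dependence of the number of messages on $d$ or $1/\varepsilon$ (Proposition 9).

Finally, we remove the smoothness assumption (Theorem 8) and give two consequences for a single machine. Bayesian logistic regression with bounded feature norms and bounded prior variance needs only $\tilde O(\sqrt\kappa)$ gradients. Polytopes can be sampled in parallel depth $\tilde O(\sqrt d)$ (Section 7).

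The reduction preserves communication cost, but not always local computation. For a general $f_i$, our bound for one lifted gradient is $\mathrm{poly}(\kappa/\varepsilon)$ local gradients (Proposition 7). The constants are large and have not been optimized, and we report no experiments.

## 2 Preliminaries and Background

**Decentralized setting.** Agents exchange vectors along the edges of a graph and average them with a mixing matrix $W$. Decentralized gradient descent with a constant stepsize generally stops short of the minimizer $x_*$ of $f$. EXTRA adds a dual variable and converges to $x_*$ linearly [SLWY15].

**Decentralized Langevin algorithms.** DE-SGLD [GGHZ21] and EXTRA SGLD [GIWZ24] are the noisy versions of these two methods. With a central server, the Hamiltonian method of [LWLS26] uses $\tilde O((d/\varepsilon^2)^{1/3})$ rounds at fixed $\mu,L$, and logarithmically many when the heterogeneity is very small. A network can also emulate a centralized sampler. High accuracy is possible with dimension dependence $d^{1/5}$ [CCLZ26], and constant accuracy at $\kappa=2$ with $d^{o(1)}$ queries [Ope26]. Picard methods use $\tilde O(\kappa)$ rounds with polynomially many gradients in each [ACV24].

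**Sampling by perturbed optimization.** Minimizing a randomly perturbed quadratic gives an exact Gaussian sample [PY10]. For non-Gaussian posteriors, this idea has been used to generate proposals that are then corrected [BSHL14].

**Dimensional reduction.** The closest earlier work comes from physics. Parisi and Sourlas [PS79] discovered that if $\phi$ solves $-\Delta\phi+\nabla f(\phi)=\sqrt{4\pi}\,\xi$ on $\mathbb R^2$, with $\xi$ white noise, then $\phi(0)$ has law $\pi_f$. Building on [KLP84], Albeverio, De Vecchi and Gubinelli proved this for smooth strongly convex potentials under growth conditions, using supersymmetry [ADG20, Theorem 4]. Physicists also know that the Laplacian can be modified if the noise spectrum is proportional to the derivative of the new symbol; see e.g. [TT12].

The identity is infinite-dimensional, and truncating it directly needs polynomially many modes in $\kappa/\varepsilon$. We use $(-\Delta)^m$ with $m\asymp\log(\kappa/\varepsilon)$ on a small torus, and prove that polylogarithmically many modes suffice. The proof does not rely on the results above. Its identity (A.3) is a finite-volume version of the supersymmetric Ward identity (see [Ryc23]), obtained here by Gaussian integration by parts. We also borrow the Combes–Thomas argument [CT73] and the idea of bounding $\mathcal W_2$ through a Stein kernel [LNP15].

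**Notations.** $\mathcal S_{\mu,L}(\mathbb R^d)$ is the class of $\mu$-strongly convex, $L$-smooth functions, and $\kappa=L/\mu$. We write $\mathcal L(X)$ for a law, $\mathcal W_2$ for the 2-Wasserstein distance, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $\pi$ without a subscript is the number. Constants $C,C_0,C_1$ are universal, and $C$ may change from line to line. We use the standard bounds $\mathbb E|Y|^2\le d/\mu$ and $\mathbb E|Y|^4\le 3d^2/\mu^2$ for a $\mu$-strongly log-concave $Y$ with mode $0$. For a family $g=(g_1,\dots,g_N)$, set
$$R(g)^2:=\frac1N\sum_i|\arg\min g_i|^2 .$$

## 3 Lifted EXTRA Algorithms

**Assumption 1.** $f_i\in\mathcal S_{\mu,L}(\mathbb R^d)$ for all $i$.

Fix an integer $m\ge4$. Let $\ell=m^2$, $\mathbb T=\mathbb R^2/\ell\mathbb Z^2$ and $\Lambda=(2\pi/\ell)\mathbb Z^2$, and write $\langle\cdot\rangle$ for the average over $\mathbb T$. The functions
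$$e_p(z)=\cos(p\cdot z)+\sin(p\cdot z),\qquad p\in\Lambda,$$
form an orthonormal basis for this average, and $\partial_je_p=p_je_{-p}$. Define
$$a_p=|p|^{2m},\qquad s_p=\frac{\sqrt{4\pi m}}{\ell}|p|^{m-1},\qquad P=\{p\in\Lambda:|p|\le2\},\qquad M=|P|\le m^4 .$$
A vector $y=(y_p)_{p\in P}\in\mathbb R^{Md}$ determines a field and a point:
$$\phi_y(z)=\sum_{p\in P}\frac{y_p\,e_p(z)}{\sqrt{1+a_p}},\qquad X(y)=\phi_y(0)\in\mathbb R^d .$$
By Cauchy–Schwarz,
$$|X(y)|\le m^2|y|,\qquad \sup|\phi_y|\le\sqrt2\,m^2|y|,\qquad \mathrm{Lip}(\phi_y)\le3m^2|y|. \tag{3.1}$$

Agent $i$ privately draws independent vectors $w_{i,p}\sim\mathcal N(0,I_d)$ for $p\in P$. Its *lifted function* is
$$F_i(y):=\langle f_i(\phi_y)\rangle+\sum_{p\in P}\left(\frac{La_p}{2(1+a_p)}|y_p|^2-\frac{\sqrt L\,s_p}{\sqrt{1+a_p}}\,w_{i,p}\cdot y_p\right). \tag{3.2}$$
Let $y_*$ minimize $\sum_iF_i$. The proposed sample is $X(y_*)$.

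To see where the weights come from, take $N=L=d=1$ and $f(x)=hx^2/2$. Then $X(y_*)$ is Gaussian with variance $\sum_{p\in P}s_p^2/(a_p+h)^2$, a truncated Riemann sum for $\int_0^\infty(a+h)^{-2}da=1/h$. As $|p|$ ranges over $[1/2,2]$, the weight $a_p$ ranges over $[4^{-m},4^m]$. A bounded set of frequencies therefore covers exponentially many scales of curvature.

For computation, let $F_i^J$ be (3.2) with the average taken over the grid $(\ell/J)\mathbb Z^2/\ell\mathbb Z^2$, for an integer $J\ge\ell$. The grid averages $e^{ip\cdot z}$ correctly unless $p\in J\Lambda\setminus\{0\}$, in particular whenever $|p|\le4$. So $(e_p)_{p\in P}$ remains orthonormal. One gradient of $F_i^J$ uses $J^2$ gradients of $f_i$. Put $F_i^\infty=F_i$, let $y_*^J$ minimize $\sum_iF_i^J$, and define the quadrature error
$$\mathcal Q_J:=\big(\mathbb E|X(y_*^J)-X(y_*)|^2\big)^{1/2}.$$

**Assumption 2.** Given the past, the gradient queries to $f_i$ in one iteration return independent unbiased estimates with mean squared error at most $\sigma^2$. If $J=\infty$, gradients are exact.

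**Assumption 3.** $W$ is symmetric, doubly stochastic, positive semidefinite and supported on the graph. Its spectral gap $\gamma=1-\lambda_2(W)$ is positive.

Semidefiniteness can always be arranged by passing to $(I+W)/2$. Let $\widetilde W=(I+W)/2$ and $U=(I-W)/2$. *Lifted EXTRA* starts from $y_i^{(0)}=v_i^{(0)}=0$ and iterates
$$\begin{aligned}
y_i^{(k+1)}&=\sum_j\widetilde W_{ij}y_j^{(k)}-\eta\left(\widetilde\nabla F_i^J\big(y_i^{(k)}\big)+v_i^{(k)}\right),\\
v_i^{(k+1)}&=v_i^{(k)}+\frac1\eta\sum_jU_{ij}y_j^{(k+1)},
\end{aligned} \tag{3.3}$$
where $\widetilde\nabla$ uses the estimates of Assumption 2. Agent $i$ outputs $x_i^{(k)}=X(y_i^{(k)})$. This is ordinary EXTRA, with one exchange per iteration and no injected noise.

## 4 Convergence Analysis

Throughout, $\varepsilon\in(0,1/2]$. We measure errors against $\sqrt{d/(N\mu)}$, which bounds the root-mean-square distance of $\pi_f$ from its mode.

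**Theorem 4 (sampling is one convex minimization).** *Suppose Assumption 1 holds and $m\ge C_0\log(2\kappa/\varepsilon)$.*

*(i) For every $J$ and every value of the noise, $F_i^J\in\mathcal S_{\mu,L}(\mathbb R^{Md})$.*

*(ii) The minimizer $y_*$ of $\sum_iF_i$ satisfies*
$$\mathcal W_2\big(\mathcal L(X(y_*)),\pi_f\big)\le\varepsilon\sqrt{\frac d{N\mu}}.$$

Call a protocol, in any model of communication, an *$\alpha$-solver in dimension $D$* if for all inputs $g_1,\dots,g_N\in\mathcal S_{\mu,L}(\mathbb R^D)$ each of its outputs $\hat y$ satisfies
$$\mathbb E\Big|\hat y-\arg\min\sum_ig_i\Big|^2\le\alpha^2R(g)^2 .$$
Set $\bar R:=R(f_1,\dots,f_N)+22\sqrt{md/\mu}$.

**Corollary 5 (every solver is a sampler).** *In the setting of Theorem 4, each output $\hat y$ of an $\alpha$-solver in dimension $Md$, run on $F_1^J,\dots,F_N^J$, satisfies*
$$\mathcal W_2\big(\mathcal L(X(\hat y)),\pi_f\big)\le\varepsilon\sqrt{\frac d{N\mu}}+\mathcal Q_J+\alpha m^2\bar R .$$

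The opposite reduction is elementary: multiplying all $f_i$ by $t$ leaves $\kappa$ unchanged, and $\pi_{tf}$ concentrates at $x_*$ as $t\to\infty$. In this sense the two problems have the same communication cost, up to polylogarithmic overhead.

**Theorem 6 (lifted EXTRA).** *Suppose Assumptions 1–3 hold, $m\ge C_0\log(2\kappa/\varepsilon)$ and $0<\eta\le1/(5L)$. Let $\rho=\min\{\eta\mu,\gamma/9\}$. For every $K\ge0$,*
$$\frac1N\sum_{i=1}^N\mathcal W_2\big(\mathcal L(x_i^{(K)}),\pi_f\big)\le\frac{2\kappa m^2\bar R}{\sqrt\gamma}(1-\rho)^{K/2}+\varepsilon\sqrt{\frac d{N\mu}}+\mathcal Q_J+\frac{4m^4\eta\sigma}{J\sqrt\rho}.$$

The last two terms vanish as $J\to\infty$, which costs no communication. The next result shows how large $J$ must be.

**Proposition 7 (quadrature).** *In the setting of Theorem 4, the following hold for $J\ge\ell$.*

*(a) In general, $\mathcal Q_J\le C\kappa m^9J^{-1}\sqrt{d/(N\mu)}$.*

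*(b) If $f$ is quadratic, then $\mathcal Q_J=0$.*

*(c) Let $f$ be a quadratic plus $\sum_{j=1}^n\log(1+e^{b_j\cdot x})$, and let $B=\max_j|b_j|/\sqrt{N\mu}$. Then $\mathcal Q_J\le\varepsilon\sqrt{d/(N\mu)}$ whenever*
$$J\ge C(1+B)\,m^6\log^{3/2}\big(2n\kappa m(1+B)/\varepsilon\big).$$

Since the dimension depends on $\kappa$ only through its logarithm, smoothness can be dropped.

**Theorem 8 (nonsmooth and constrained potentials).** *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $\mu$-strongly convex, with $f\le\min f+1$ on some ball of radius $r$. Put $\kappa_0=2/(\mu r^2)\ge1$ and take $m\ge C_0\log(2d\kappa_0/\varepsilon)$. Lift $f$ by (3.2) with $L=r^{-2}e^{m/200}$. Then the minimizer $y_*$ satisfies*
$$\mathcal W_2\big(\mathcal L(X(y_*)),\pi_f\big)\le\varepsilon\sqrt{d/\mu}.$$

If $f=\sum_if_i$, the agents obtain this lifted function by each using $L/N$ in (3.2).

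*Remark (total variation).* Normalize $\min f=0$, let $x_0$ be the center of the ball, and let $Y\sim\pi_f$. For $|v|\le tr$ with $0<t<1$, convexity gives $f((1-t)x+tx_0+v)\le f(x)+t$. Comparing densities, $(1-t)Y+tx_0+v$ is within $(d+1)t$ of $Y$ in total variation. Using this for $v$ and for $0$ gives $\mathrm{TV}(Y+v,Y)\le2(d+1)|v|/r$. Hence adding independent $\mathcal N(0,s^2I_d)$ noise to an output with $\mathcal W_2$ error $\delta$ gives total variation error at most $\delta/s+2(d+1)\sqrt d\,s/r$. Our guarantees thus extend to total variation at the price of logarithms of $d$.

## 5 Comparison with EXTRA SGLD

The bound of [GIWZ24] for absolute accuracy $\varepsilon$ is $\tilde O(L^2d/(\varepsilon^2\mu^3))$ rounds, with the network treated as fixed. In the next statement, $\tilde O$ hides powers of $\log\big(\kappa N/(\gamma\varepsilon)+R(f_1,\dots,f_N)\sqrt{\mu/d}\big)$, with $\gamma=1$ when there is a server.

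**Proposition 9.** *Under Assumption 1, $\mathcal W_2$ error $\varepsilon\sqrt{d/(N\mu)}$ is attained at the following costs. Every message has $O(d\log^4(2\kappa/\varepsilon))$ real coordinates.*

| Model | Method run on the lifted functions | Cost of one sample |
|---|---|---|
| Fixed network, stochastic gradients | EXTRA with $\eta=1/(5L)$ | $\tilde O(\kappa+1/\gamma)$ rounds |
| Fixed network | [KSR20] | $\tilde O(\sqrt{\kappa/\gamma})$ rounds and $\tilde O(\sqrt\kappa)$ lifted gradients per agent |
| Time-varying network, gap $\ge\gamma$ in each round | [KGGR21] | $\tilde O(\sqrt\kappa/\gamma)$ rounds |
| Server contacting one agent at a time | [All18] | $\tilde O(N+\sqrt{N\kappa})$ messages in total |
| Server, every $\nabla f_i-\nabla f_j$ is $\zeta$-Lipschitz | [KBB+22] | $\tilde O(1+\sqrt{\zeta/\mu})$ rounds |

The factor $d/\varepsilon^2$ in the number of rounds becomes a logarithm, already for EXTRA. The other rows require no further sampling analysis.

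## 6 Proof of the Main Results

### 6.1 Proof of Theorem 4

For either average, $\langle|\phi_u|^2\rangle=\sum_p|u_p|^2/(1+a_p)$. So $F_i^J(y+u)-F_i^J(y)-\nabla F_i^J(y)\cdot u$ lies between
$$\frac12\sum_p\frac{\mu+La_p}{1+a_p}|u_p|^2\ge\frac\mu2|u|^2\qquad\text{and}\qquad\frac L2|u|^2 .$$
This proves (i).

For (ii), the vectors $w_p=N^{-1/2}\sum_iw_{i,p}$ are independent and standard Gaussian. Thus $\sum_iF_i$ is the lift of $f$ with parameter $NL$. Since $a_0=s_0=0$, the substitution $x\mapsto\sqrt{NL}\,(x-x_*)$ reduces everything to the *normalized setting*
$$N=L=1,\qquad f\in\mathcal S_{1/\kappa,1}(\mathbb R^d),\qquad\min f=f(0)=0 .$$
The unit of error is now $\sqrt{\kappa d}$. We assume $9^m\ge3\kappa$ from here on. The field $\hat\phi:=\phi_{y_*}$ minimizes
$$\mathcal E_f(\psi)=\langle f(\psi)\rangle+\sum_{p\in P}\Big(\tfrac12a_p|c_p|^2-s_pw_p\cdot c_p\Big)\quad\text{over }\psi=\sum_{p\in P}c_pe_p. \tag{6.1}$$

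Extend $(w_p)$ to an independent standard Gaussian family indexed by $\Lambda$, and let $A=(-\Delta)^m$. We compare $\hat\phi$ with the solution $\phi$ of the untruncated equation
$$A\phi+\nabla f(\phi)=\sum_{p\in\Lambda}s_pw_pe_p\quad\text{on }\mathbb T, \tag{6.2}$$
understood coefficient by coefficient. By the triangle inequality,
$$\mathcal W_2\big(\mathcal L(\hat\phi(0)),\pi_f\big)\le\mathcal W_2\big(\mathcal L(\phi(0)),\pi_f\big)+\big(\mathbb E|\phi(0)-\hat\phi(0)|^2\big)^{1/2}. \tag{6.3}$$
Until Section 6.1.4, assume that $f$ is smooth, with bounded derivatives of every order at least two. The technical results below are proved in the appendices.

#### 6.1.1 The linearized equation

Let $H$ be a continuous field of symmetric matrices on $\mathbb T$ with $\kappa^{-1}I\preceq H\preceq I$, extended periodically to $\mathbb R^2$. Let $G=(A+H)^{-1}$, with kernel $G(z,z')$. Write $(Ge_p)(z)=\int_{\mathbb T}G(z,z')e_p(z')\,dz'$, a $d\times d$ matrix.

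**Lemma 10.** *The kernel $G(z,z')$ is continuous and bounded by $C\kappa$. There is a continuous $\mathcal K:\mathbb R^2\to\mathbb R^{d\times d}$, depending measurably on $H$, such that:*

*(a) $\|\mathcal K(z)\|\le C\kappa\,e^{-|z|/(20m)}$;*

*(b) $\int_{\mathbb R^2}H\mathcal K\,dz=I$ and $\int_{\mathbb R^2}|z|^2H\mathcal K\,dz=0$;*

*(c) for $j=1,2$,*
$$\sum_{p\in\Lambda}p_js_p^2\,(Ge_{-p})(z)\,(Ge_p)(0)^{\top}=-2\pi\sum_{n\in\ell\mathbb Z^2}(z+n)_j\,\mathcal K(z+n).$$

**Lemma 11.** *Almost surely, (6.2) has a unique continuous solution $\phi$. It is $C^1$, and $\|\phi\|_{C^1}$ has all moments. It is twice differentiable in the variables $w_p$, with bounded first and second derivatives. With $H=\nabla^2f(\phi)$,*
$$\frac{\partial\phi}{\partial w_p}=s_p\,Ge_p,\qquad\partial_j\phi=\sum_{p\in\Lambda}p_j\,\frac{\partial\phi}{\partial w_{-p}}\,w_p, \tag{6.4}$$
*and the series converges absolutely in $L^1$, uniformly on $\mathbb T$.*

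#### 6.1.2 $\mathcal W_2$ distance between the law of $\phi(0)$ and $\pi_f$

The measure $\pi_f$ is characterized by the identity $\mathbb E[u\nabla f]=\mathbb E[\nabla u]$. The key step is that $\phi(0)$ satisfies it up to an exponentially small, dimension-free error.

**Proposition 12.** *There is a random matrix $\tau$ with $\|\tau-I\|\le\varepsilon_m:=C_1\kappa m^4e^{-m/80}$ almost surely, such that*
$$\mathbb E\big[u(\phi(0))\,\nabla f(\phi(0))\big]=\mathbb E\big[\tau\,\nabla u(\phi(0))\big]\qquad\text{for all }u\in C_c^\infty(\mathbb R^d).$$

**Lemma 13.** *If $\varepsilon_m\le1/2$, then $\mathcal W_2(\mathcal L(\phi(0)),\pi_f)\le\varepsilon_m\sqrt{\kappa d}$.*

#### 6.1.3 $L^2$ distance between $\phi(0)$ and $\hat\phi(0)$

**Lemma 14.** *If $\varepsilon_m\le1/2$, then $(\mathbb E|\phi(0)-\hat\phi(0)|^2)^{1/2}\le C\kappa\sqrt m\,2^{-m}\sqrt{\kappa d}$.*

#### 6.1.4 Completing the proof of Theorem 4

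When $9^m\ge3\kappa$ and $\varepsilon_m\le1/2$, (6.3) and Lemmas 13 and 14 give
$$\mathcal W_2\big(\mathcal L(\hat\phi(0)),\pi_f\big)\le C\kappa m^4e^{-m/80}\sqrt{\kappa d}. \tag{6.5}$$
This bound is unaffected by translating $f$. For a general $f\in\mathcal S_{1/\kappa,1}$, apply it to $f_t=f*\mathcal N(0,tI)$, which lies in the same class and has the required smoothness. We have $\sup|\nabla f_t-\nabla f|\le\sqrt{td}$. By strong convexity, the lifted minimizers differ by at most $\kappa\sqrt{td}$. Synchronous coupling of the Langevin diffusions gives $\mathcal W_2(\pi_{f_t},\pi_f)\le\kappa\sqrt{td}$. Letting $t\to0$ proves (6.5) for $f$.

For $C_0$ large, $m\ge C_0\log(2\kappa/\varepsilon)$ ensures both conditions and makes the right side of (6.5) at most $\varepsilon\sqrt{\kappa d}$. ∎

### 6.2 Proof of Corollary 5

We need the following a priori bounds.

**Lemma 15.** *In the normalized setting, let $\Gamma^2=36\pi m\ell^{-2}\sum_{p\in P}|w_p|^2$, so that $\mathbb E\Gamma^2\le36\pi md$ and $\mathbb E\Gamma^4\le C(md)^2$. Then $|y_*^J|\le2\sqrt\kappa\,\Gamma$ for every $J$. Moreover, the coefficients $c_p$ of $\hat\phi$ are $2\sqrt\kappa$-Lipschitz functions of $w$, and*
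$$\langle f(\hat\phi)\rangle\le\sum_{p\in P}s_pw_p\cdot c_p\le2\Gamma^2 .$$

Apply this to each $f_i$ separately and undo the normalization. The minimizer of $F_i^J$ is then within $2\Gamma_i/\sqrt\mu$ of the vector representing the constant field $\arg\min f_i$. Hence
$$\mathbb E\,R(F_1^J,\dots,F_N^J)^2\le\bar R^2. \tag{6.6}$$
By Theorem 4(i), the solver's guarantee applies conditionally on the noise, so $\mathbb E|\hat y-y_*^J|^2\le\alpha^2\bar R^2$. Now use (3.1), the definition of $\mathcal Q_J$ and Theorem 4(ii). ∎

### 6.3 Proof of Theorem 6

If $g_i\in\mathcal S_{\mu,L}$ and $y^\circ$ minimizes $\sum_ig_i$, then $N\mu|y^\circ|\le\sum_i|\nabla g_i(0)|\le NL\,R(g)$. Therefore
$$|y^\circ|\le\kappa R(g),\qquad\frac1N\sum_i|\nabla g_i(y^\circ)|^2\le4L^2\kappa^2R(g)^2. \tag{6.7}$$

Condition on the $w_{i,p}$ and stack the agents' vectors, letting $\widetilde W$ and $U$ act blockwise. Set
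$$u_i=y_i-y_*^J,\qquad g_i=\nabla F_i^J(y_i)-\nabla F_i^J(y_*^J),$$
and let $\xi$ be the gradient noise. Independence and grid orthonormality give $\mathbb E|\xi|^2\le NM\sigma^2/J^2$. The vectors $\eta(v_i+\nabla F_i^J(y_*^J))$ sum to zero, so their stack equals $U^{1/2}q$ for a unique $q$ in the range of $U$.

Write $+$ for the next iterate and $\Delta u=u^+-u$. Since $\widetilde W=I-U$, (3.3) becomes
$$\widetilde W\Delta u=-\eta(g+\xi)-U^{1/2}q^+,\qquad q^+-q=U^{1/2}u^+ .$$
Take the inner product of the first equation with $2u^+$ and write $|u|_{\widetilde W}^2=u\cdot\widetilde Wu$. This gives
$$|u^+|^2_{\widetilde W}+|q^+|^2\le|u|^2_{\widetilde W}+|q|^2-|\Delta u|^2_{\widetilde W}-2\eta(g+\xi)\cdot(u+\Delta u).$$
We have $\frac12I\preceq\widetilde W\preceq I$, and $U\succeq\frac\gamma2I$ on its range. Young's inequality and the first equation therefore give
$$-2\eta(g+\xi)\cdot\Delta u\le4\eta^2|g+\xi|^2+\tfrac12|\Delta u|^2_{\widetilde W},\qquad\tfrac\gamma8|q^+|^2\le\tfrac12|\Delta u|^2_{\widetilde W}+\tfrac12\eta^2|g+\xi|^2 .$$
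Let $V=|u|^2_{\widetilde W}+(1+\gamma/8)|q|^2$. Combine these inequalities, take expectations, and use $2g\cdot u\ge\mu|u|^2+|g|^2/L$ and $\eta\le1/(5L)$:
$$\mathbb EV^+\le(1-\rho)\,\mathbb EV+5\eta^2NM\sigma^2/J^2 .$$
By (6.6) and (6.7), $\mathbb EV^{(0)}\le2N\kappa^2\bar R^2/\gamma$. Since $|u|^2\le2V$,
$$\frac1N\mathbb E|u^{(K)}|^2\le\frac{4\kappa^2\bar R^2}\gamma(1-\rho)^K+\frac{10\eta^2M\sigma^2}{\rho J^2}.$$
The theorem follows from (3.1) and Theorem 4(ii). ∎

### 6.4 Proof of Proposition 7

Work in the normalized setting. For a unit vector $u\in\mathbb R^{Md}$, let $h_u=\nabla f(\hat\phi)\cdot\phi_u$, and let $\mathrm{err}(h_u)$ be its grid average minus its true average. Strong convexity of $F^J$ and (3.1) give
$$|X(y_*^J)-X(y_*)|\le\kappa m^2|\nabla F^J(y_*)-\nabla F(y_*)|=\kappa m^2\sup_u|\mathrm{err}(h_u)| .$$

(a) By (3.1), $h_u$ is $9m^4|y_*|$-Lipschitz, so $|\mathrm{err}(h_u)|\le9m^6|y_*|/J$. Apply Lemma 15.

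(b) All frequencies of $h_u$ have norm at most $4$, so the error is zero.

(c) By the argument for (b), only the logistic terms matter. After normalization they have real offsets and $|b_j|\le B/\sqrt\kappa$. The field $\hat\phi$ is stationary (Appendix B.3), so $\mathbb Ec_p=0$ for $p\ne0$. By Lemma 15 and Gaussian concentration, for $t\ge1$,
$$|b_j\cdot c_p|\le2Bt\quad\text{for all $j$ and all }p\ne0,$$
except on an event of probability at most $2nMe^{-t^2/2}$.

For complex $z$ with $|\mathrm{Im}\,z|\le1$, we have $|e_p(z)|\le6$ and $|\mathrm{Im}\,e_p(z)|\le6|\mathrm{Im}\,z|$. So on the good event, $|\mathrm{Im}(b_j\cdot\hat\phi(z))|\le1$ whenever $|\mathrm{Im}\,z|\le\vartheta:=1/(1+12MBt)$. The sigmoid is holomorphic and bounded by $1$ on the strip $|\mathrm{Im}|\le1$. The logistic part of $h_u$ therefore has Fourier coefficients bounded by $6nBm^2e^{-\vartheta|p|}$. Summing over $J\Lambda\setminus\{0\}$ gives $|\mathrm{err}(h_u)|\le CnBm^2e^{-t^2}$ when $J\ge\ell t^2/\vartheta$.

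On the exceptional event, $|\mathrm{err}(h_u)|\le CnBm^2$. Hence $\mathcal Q_J\le C\kappa Bn^{3/2}m^6e^{-t^2/4}$. Take $t^2=C\log(2n\kappa m(1+B)/\varepsilon)$. ∎

### 6.5 Proof of Theorem 8

Rescale and translate so that $L=1$ and $\min f=f(0)=0$. Then $r=e^{m/400}$, and the center of the ball satisfies $|x_0|^2\le2/\mu$. Consider the Moreau envelope
$$g(x)=\min_{x'}\big\{f(x')+\tfrac12|x-x'|^2\big\}.$$
It lies in $\mathcal S_{1/\kappa,1}$ with $\kappa=1+1/\mu\le\min\{3/\mu,\,2\kappa_0r^2\}$. It also satisfies $0\le g\le f$ and $|\nabla g|^2\le2g$.

For $0<t\le1$, let $S_tx=(1-t)x+tx_0$. The point $x'=x-\nabla g(x)$ has $f(x')\le g(x)$, and
$$S_tx=(1-t)x'+t\big(x_0+\tfrac{1-t}t\nabla g(x)\big).$$
By convexity,
$$f(S_tx)\le g(x)+t\qquad\text{if }|\nabla g(x)|\le tr\text{ or }t=1. \tag{6.8}$$

*The Gibbs measures are close.* Let $Y\sim\pi_g$, so $\mathbb E|\nabla g(Y)|^2=\mathbb E\Delta g(Y)\le d$. Take $t=r^{-2/3}$. By (6.8) and $\int e^{-g}\ge\int e^{-f}$, the law of $S_tY$ restricted to the event $|\nabla g(Y)|\le tr$ has density at most $(1-t)^{-d}e^t\pi_f$. Thus
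$$\mathrm{TV}(\mathcal L(S_tY),\pi_f)\le(d+1)t+\frac d{(tr)^2}\le3dr^{-2/3}.$$
Both laws have fourth moments at most $C(\kappa d)^2$, and $\mathbb E|S_tY-Y|^2\le Ct^2\kappa d$. A maximal coupling and Cauchy–Schwarz now give
$$\mathcal W_2(\pi_g,\pi_f)\le Cd^{1/4}r^{-1/6}\sqrt{\kappa d}.$$

*The minimizers are close.* Let $\psi$ and $\hat\phi$ minimize $\mathcal E_g$ and $\mathcal E_f$ in (6.1). By Lemma 15 and (3.1), the function $|\nabla g(\psi)|$ has mean square at most $4\Gamma^2$ and Lipschitz constant at most $6m^2\sqrt\kappa\,\Gamma$. Averaging over a disk of radius $\kappa^{-1/4}$ shows that its supremum is at most $8m^2\kappa^{1/4}\Gamma$.

So (6.8) holds at every point $\psi(z)$ with $t=\min\{1,8m^2\kappa^{1/4}\Gamma/r\}$. Using $a_0=s_0=0$ and Lemma 15,
$$\mathcal E_g(\hat\phi)\le\mathcal E_f(\hat\phi)\le\mathcal E_f(S_t\psi)\le\mathcal E_g(\psi)+t(1+2\Gamma^2).$$
Strong convexity of $\mathcal E_g$ and stationarity give
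$$\mathbb E|\hat\phi(0)-\psi(0)|^2\le2\kappa\,\mathbb E\big[t(1+2\Gamma^2)\big]\le Cm^4d^{1/2}\kappa_0^{1/4}r^{-1/2}\,\kappa d .$$

Finally, apply (6.5) to $g$, with $\kappa\le2\kappa_0e^{m/200}$. The three errors sum to at most $C\kappa_0dm^4e^{-m/2400}\sqrt{d/\mu}$. This proves the theorem for $C_0$ large. ∎

### 6.6 Proof of Proposition 9

Choose $m$ for accuracy $\varepsilon/4$, and choose $J$ by Proposition 7(a). The first row follows from Theorem 6, after enlarging $J$ to control the noise term.

The cited papers prove that their methods converge linearly on $\mathcal S_{\mu,L}$, in any dimension, with the costs in the table multiplied by the logarithm of the required error reduction. From a zero start, their initial error terms are bounded through (6.7), up to polynomial factors in $\kappa$, $N$ and $1/\gamma$. They are therefore $\alpha$-solvers with logarithmic dependence on $1/\alpha$, and Corollary 5 applies.

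For the last row, $F_i^J-F_j^J$ is the average of $(f_i-f_j)(\phi_y)$ plus a linear function. Since $\langle|\phi_y|^2\rangle\le|y|^2$, its gradient is again $\zeta$-Lipschitz. ∎

## 7 Examples

### 7.1 Bayesian linear and logistic regression

These are the two models tested in [GIWZ24]. For linear regression, $J=\ell$ is exact by Proposition 7(b). For logistic regression with features $X_j$ and prior $\mathcal N(0,\lambda I_d)$, we may take $N\mu=1/\lambda$. Proposition 7(c) and the second row of Proposition 9 then give the following.

**Corollary 16.** *The logistic regression posterior can be sampled to $\mathcal W_2$ error $\varepsilon\sqrt{\lambda d}$ using $\tilde O(\sqrt{\kappa/\gamma})$ rounds and*
$$\tilde O\big(\sqrt\kappa\,(1+\lambda\max_j|X_j|^2)\big)$$
*evaluations of $\nabla f_i$ per agent. Here $\tilde O$ also hides logarithms of the number of data points and of $2+\lambda\max_j|X_j|^2$.*

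### 7.2 Uniform sampling from a polytope

**Corollary 17.** *Let $\mathcal P\subset\mathbb R^d$ be defined by $n$ linear inequalities, with $B(0,r)\subseteq\mathcal P\subseteq B(0,1)$, and put $Q=2d/(r\varepsilon)$. There is an explicit random linear program with $O(d\log^4Q)$ variables and $nQ^{O(1)}$ constraints with the following property. A fixed linear map sends any feasible point that is optimal to within $Q^{-C}$ to a point of $\mathcal P$ whose law is within $\varepsilon$ of uniform in $\mathcal W_2$.*

*Proof.* Let $f(x)=\frac\mu2|x|^2$ on $\mathcal P$ and $f=+\infty$ elsewhere, with $\mu=\varepsilon^2/16$. Then $\pi_f$ is within $\mu/2$ of uniform in total variation, hence within $\varepsilon/2$ in $\mathcal W_2$. Apply Theorem 8 with $m=O(\log Q)$ to get error $\varepsilon/4$. The lifted problem is to minimize
$$\mathcal E(c)=\sum_{p\in P}\Big(\tfrac12(\mu+La_p)|c_p|^2-\sqrt L\,s_pw_p\cdot c_p\Big)$$
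over the set $\mathcal C$ of all $c$ with $\sum_pc_pe_p(z)\in\mathcal P$ for every $z$.

Impose the constraint only on the $J\times J$ grid. Any feasible $c$ has $|c|\le1$ by grid orthonormality, so its field is $3m^2$-Lipschitz. Thus $c/(1+t)\in\mathcal C$ for $t=3m^4/(Jr)$. Next, replace the square of each scalar coordinate by the maximum of its tangent lines at the points of $J^{-1}\mathbb Z\cap[-1,1]$. This lowers each square by at most $J^{-2}$ and needs one extra variable per coordinate.

The result is a linear program in $2Md$ variables. Since $4^m$ and $L$ are $Q^{O(1)}$, any feasible point within $1/J$ of its optimum satisfies
$$\mathcal E\big(c/(1+t)\big)\le\min_{\mathcal C}\mathcal E+Q^{O(1)}(1+|w|)/J .$$
By $\mu$-strong convexity, a choice $J=Q^{O(1)}$ puts the output $\sum_pc_p\in\mathcal P$ within $\varepsilon/4$ of $X(y_*)$ in $L^2$. ∎

Lee and Sidford [LS19] solve a linear program in $D$ variables, with high probability, using polynomial work and parallel depth $\tilde O(\sqrt D)$. The hidden logarithms involve the number of constraints, the size of the data and the accuracy. Polytopes can therefore be sampled in depth $\tilde O(\sqrt d)$, with no warm start or rounding. For comparison, the Hamiltonian walk of [GKV24] takes $\tilde O(n^{1/3}d^{4/3})$ sequential steps. We claim no improvement in total work.

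## 8 Conclusion

A strongly log-concave sample can be obtained from the minimizer of one random convex function with the same condition number and nearly the same dimension. Because this function is built additively from the agents' potentials, exact decentralized optimization methods sample without modification. The remaining overhead is local quadrature. It is small for the regression models above, and reducing it for general potentials is a natural next question.

## A Proofs of the Key Technical Results

### A.1 Proof of Lemma 10

For $q\in\mathbb C^2$, let $a(q)=(q_1^2+q_2^2)^m$. For $\theta\in\mathbb C^2$, let $A_\theta$ be the operator that multiplies $e^{ip\cdot z}$ by $a(p+\theta)$.

*Coercivity.* We claim that for real $q,\beta$ with $|\beta|\le1/(20m)$,
$$\mathrm{Re}\,a(q+i\beta)+\kappa^{-1}\ge\tfrac12\big(|q|^{2m}+\kappa^{-1}\big). \tag{A.1}$$
If $|q|\ge1/4$, this follows from
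$$\left|\frac{a(q+i\beta)}{|q|^{2m}}-1\right|\le(1+4|\beta|)^{2m}-1\le e^{2/5}-1<\tfrac12 .$$
If $|q|<1/4$, it follows because both $|a(q+i\beta)|$ and $|q|^{2m}$ are at most $9^{-m}\le1/(3\kappa)$.

*The twisted resolvent.* Let $|\mathrm{Im}\,\theta|\le1/(20m)$, and let $D$ be the Fourier multiplier $(|p+\mathrm{Re}\,\theta|^{2m}+\kappa^{-1})^{1/2}$. The operator $T=D^{-1}(A_\theta+H)D^{-1}$ is bounded on $L^2(\mathbb T,dz;\mathbb C^d)$. By (A.1), its real part is at least $\frac12$. The Lax–Milgram lemma gives $\|T^{-1}\|\le2$, and
$$G_\theta:=(A_\theta+H)^{-1}=D^{-1}T^{-1}D^{-1}.$$
For the Dirac mass $\delta_z$, the map $z\mapsto D^{-1}\delta_z$ is continuous into $L^2$, and
$$\|D^{-1}\delta_z\|_{L^2}^2=\ell^{-2}\sum_{p\in\Lambda}\big(|p+\mathrm{Re}\,\theta|^{2m}+\kappa^{-1}\big)^{-1}\le C\kappa .$$
So $G_\theta$ has a continuous kernel with $\|G_\theta(z,z')\|\le C\kappa$. If $D$ is held fixed, $T$ is a polynomial in $\theta$ with bounded coefficients. The kernel is therefore holomorphic in $\theta$. It is also continuous in $H$.

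*Part (a).* For $k\in\Lambda$, we have $A_{\theta+k}+H=e^{-ik\cdot z}(A_\theta+H)e^{ik\cdot z}$. Hence, for each $z\in\mathbb R^2$, the function $\theta\mapsto e^{i\theta\cdot z}G_\theta(z,0)$ is $\Lambda$-periodic. Define $\mathcal K(z)$ as its mean over $\mathbb R^2/\Lambda$. It is real, because conjugation replaces $\theta$ by $-\theta$. Shifting the contour by $iz/(20m|z|)$ proves (a). The Fourier coefficients of the periodic function are the values $\mathcal K(z+n)$, so for real $\theta$,
$$G_\theta(z,0)=\sum_{n\in\ell\mathbb Z^2}e^{-i\theta\cdot(z+n)}\mathcal K(z+n). \tag{A.2}$$

*Part (b).* Integrate $(A_\theta+H)G_\theta(\cdot,0)=\delta_0I$ over $\mathbb T$ and use (A.2):
$$\int_{\mathbb R^2}e^{-i\theta\cdot z}H(z)\mathcal K(z)\,dz=I-a(\theta)\int_{\mathbb T}G_\theta(z,0)\,dz=I+O(|\theta|^{2m}).$$
The value and the Laplacian at $\theta=0$ give the two identities.

*Part (c).* At $\theta=0$, we have $\partial_{\theta_j}G_\theta=-GA_j'G$, where $A_j'=-2mi\,\partial_j(-\Delta)^{m-1}$. Note that
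$$A_j'e_p=-2mi\,p_j|p|^{2m-2}e_{-p}.$$
By symmetry of $G$, we have $G(\cdot,0)=\ell^{-2}\sum_pe_p\,(Ge_p)(0)^\top$ in the Sobolev space $H^m$. Consequently,
$$\partial_{\theta_j}G_\theta(z,0)\big|_{\theta=0}=\frac i{2\pi}\sum_pp_js_p^2\,(Ge_{-p})(z)\,(Ge_p)(0)^\top .$$
By (A.2), the left side equals $-i\sum_n(z+n)_j\mathcal K(z+n)$. ∎

### A.2 Proof of Proposition 12

Let $H=\nabla^2f(\phi)$, and let $\mathcal K$ be the corresponding random kernel from Lemma 10. Define
$$\chi(z)=\mathbb E\big[u(\phi(0))\,\nabla f(\phi(z))\big].$$
This is a $C^1$ function on $\mathbb T$, and we need its value at $0$. The $p=0$ coefficient of (6.2) says that $\langle\nabla f(\phi)\rangle=0$. Hence $\langle\chi\rangle=0$.

*Step 1: the gradient of $\chi$.* Put $\Psi=u(\phi(0))$ and $\Theta=\nabla f(\phi(z))$. Write $\partial_{p,k}$ for the derivative in the $k$th coordinate $w_{p,k}$ of $w_p$. By (6.4) and Gaussian integration by parts,
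$$\partial_j\chi(z)=\sum_{p,k}p_j\,\mathbb E\big[w_{p,k}\,\Psi\,\partial_{-p,k}\Theta\big]=\sum_{p,k}p_j\,\mathbb E\big[\Psi\,\partial_{p,k}\partial_{-p,k}\Theta+\partial_{p,k}\Psi\;\partial_{-p,k}\Theta\big].$$
The series converges absolutely, so we may pair $p$ with $-p$. The second derivatives cancel in each pair. By (6.4), what remains is
$$\sum_pp_js_p^2\,\mathbb E\big[H(z)\,(Ge_{-p})(z)\,(Ge_p)(0)^\top\nabla u(\phi(0))\big].$$
Lemma 10(c) now gives
$$\partial_j\chi(z)=-2\pi\sum_{n\in\ell\mathbb Z^2}(z+n)_j\,\mathbb E\big[(H\mathcal K)(z+n)\,\nabla u(\phi(0))\big]. \tag{A.3}$$

*Step 2: a vector field that recovers $\chi(0)$.* On the unit torus there is a vector field $V$, smooth away from $0$, such that
$$\operatorname{div}V=\delta_0-1,\qquad V(x)=\frac x{2\pi|x|^2}-\frac x2\quad\text{for }|x|\le\tfrac14 .$$
To construct it, solve $\Delta\varphi=\delta_0-1$ on the unit torus. The function $\varphi-\frac1{2\pi}\log|x|+\frac14|x|^2$ is harmonic on $|x|<1/2$. Its gradient there is therefore a rotated gradient $\nabla^\perp h$. Take $V=\nabla\varphi-\nabla^\perp(\zeta h)$, where $\zeta$ is a smooth cutoff supported in that disk and equal to $1$ near $|x|\le1/4$.

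Since $\langle\chi\rangle=0$, rescaling gives
$$\chi(0)=-\ell^{-1}\sum_j\int_{\mathbb T}V_j(z/\ell)\,\partial_j\chi(z)\,dz .$$
Insert (A.3) and unfold the sum over $n$, extending $V$ periodically. This yields $\chi(0)=\mathbb E[\tau\nabla u(\phi(0))]$, where
$$\tau=\int_{\mathbb R^2}k(z/\ell)\,H(z)\mathcal K(z)\,dz,\qquad k(x)=2\pi\,x\cdot V(x).$$
The function $k$ is universal, and the integrals of $|k|$ over unit squares grow at most linearly. Together with Lemma 10(a), this justifies the use of Fubini's theorem.

*Step 3: $\tau$ is close to $I$.* For $|x|\le1/4$, we have $k(x)=1-\pi|x|^2$. By Lemma 10(b), replacing $k$ by this polynomial on all of $\mathbb R^2$ would give exactly $I$. So Lemma 10(a) and $\ell=m^2$ give
$$\|\tau-I\|\le C\kappa\ell^2\int_{|x|>1/4}\big|k(x)-1+\pi|x|^2\big|\,e^{-m|x|/20}\,dx\le C_1\kappa m^4e^{-m/80}.$$
The last step uses $e^{-m|x|/20}\le e^{-m/80}e^{-(|x|-1/4)/5}$, which holds for $m\ge4$ and $|x|\ge1/4$. ∎

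## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 11

Let $Z=\sum_ps_p(1+a_p)^{-1}w_pe_p$. Since $m\ge4$, the sum $\sum_p(1+|p|)s_p/(1+a_p)$ is finite. So $Z\in C^1$, and its $C^1$ norm has all moments. Equation (6.2) is equivalent to
$$\phi+(A+1)^{-1}\big(\nabla f(\phi)-\phi\big)=Z. \tag{B.1}$$
For any continuous $Z$, (B.1) says that $v=\phi-Z$ minimizes
$$\big\langle\tfrac12|A^{1/2}v|^2+f(Z+v)-Z\cdot v\big\rangle$$
over the Sobolev space $H^m\subset C(\mathbb T)$. This functional is strongly convex, so there is a unique solution $\phi=\Phi(Z)$.

The left side of (B.1) is a smooth map of $C(\mathbb T;\mathbb R^d)$. Its derivative $I+(A+1)^{-1}(H-I)$ has inverse $I+G(I-H)$. By the inverse function theorem, $\Phi$ is smooth, with
$$D\Phi=I+G(I-H),\qquad D^2\Phi[v,v']=-G\,\nabla^3f(\phi)[D\Phi\,v,D\Phi\,v'].$$
Both are bounded uniformly in $Z$, by the kernel bound of Lemma 10.

The identity $D\Phi\,(A+1)^{-1}=G$ gives the first formula in (6.4). The map $\Phi$ commutes with translations, so $\partial_j\phi=D\Phi\,\partial_jZ$. Together with $\partial_je_p=p_je_{-p}$, this gives the second formula, its absolute convergence and the moment bounds. ∎

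### B.2 Proof of Lemma 13

Let $\nu=\mathcal L(\phi(0))$ and $\Sigma(x)=\mathbb E[\frac12(\tau+\tau^\top)\mid\phi(0)=x]$, choosing a version with $\|\Sigma-I\|\le\varepsilon_m$ everywhere. Apply Proposition 12 to $u=\partial_k\psi$, take the $k$th coordinate and sum over $k$:
$$\int\big(\operatorname{tr}(\Sigma\nabla^2\psi)-\nabla f\cdot\nabla\psi\big)\,d\nu=0\qquad\text{for all }\psi\in C_c^\infty .$$

We use the superposition principle [Tre16, Theorem 2.5]. Suppose a narrowly continuous curve of probability measures solves a Fokker–Planck equation whose Borel coefficients are integrable against it. Then the curve is the family of marginals of a solution to the associated martingale problem.

Hence, on any finite time interval, there is a weak solution of
$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\Sigma(X_t)}\,dB_t$$
with $X_t\sim\nu$ for all $t$. Let $Y$ solve $dY_t=-\nabla f(Y_t)\,dt+\sqrt2\,dB_t$ from an independent $Y_0\sim\pi_f$. Since $\|\Sigma^{1/2}-I\|\le\varepsilon_m$, Itô's formula gives
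$$\frac d{dt}\mathbb E|X_t-Y_t|^2\le-\frac2\kappa\,\mathbb E|X_t-Y_t|^2+2d\varepsilon_m^2 .$$
So $\mathcal W_2^2(\nu,\pi_f)\le e^{-2t/\kappa}\,\mathbb E|X_0-Y_0|^2+\kappa d\varepsilon_m^2$ for every $t$. Let $t\to\infty$. ∎

### B.3 Proof of Lemma 14

A translation of $\mathbb T$ rotates each pair $(w_p,w_{-p})$, which preserves the law of the noise. By uniqueness, $\phi$ and the minimizers of (6.1) translate with the noise. They are therefore jointly stationary. In particular,
$$\mathbb E|\phi(0)-\hat\phi(0)|^2=\|\phi-\hat\phi\|_*^2,\qquad\text{where }\|\psi\|_*^2:=\mathbb E\langle|\psi|^2\rangle .$$

Let $\Pi$ be the projection onto the modes in $P$. By Lemma 13, $\|\nabla f(\phi)\|_*\le\|\phi\|_*\le2\sqrt{\kappa d}$. Dividing the coefficients of (6.2) with $|p|>2$ by $a_p$ gives
$$\|\phi-\Pi\phi\|_*\le\Big(\frac{4\pi md}{\ell^2}\sum_{|p|>2}|p|^{-2m-2}\Big)^{1/2}+4^{-m}\|\nabla f(\phi)\|_*\le C\sqrt m\,2^{-m}\sqrt{\kappa d}.$$

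The difference $v=\Pi\phi-\hat\phi$ satisfies $Av+\Pi(\nabla f(\phi)-\nabla f(\hat\phi))=0$. Pairing with $v$ and using $A\succeq0$, we get
$$\kappa^{-1}\langle|v|^2\rangle\le\big\langle v\cdot(\nabla f(\Pi\phi)-\nabla f(\hat\phi))\big\rangle\le\big\langle v\cdot(\nabla f(\Pi\phi)-\nabla f(\phi))\big\rangle .$$
Thus $\|v\|_*\le\kappa\|\phi-\Pi\phi\|_*$, and the triangle inequality finishes the proof. ∎

### B.4 Proof of Lemma 15

Treating the cases $|p|^2\ge\kappa^{-1/m}$ and $|p|^2<\kappa^{-1/m}$ separately shows that $|p|^{2m-2}/(a_p+\kappa^{-1})\le\kappa^{1/m}\le9$. Hence
$$\frac{s_p^2}{a_p+\kappa^{-1}}\le\frac{36\pi m}{\ell^2}\le4. \tag{B.2}$$
Let $|c|_\kappa^2=\sum_p(a_p+\kappa^{-1})|c_p|^2$. Comparing the minimizer with the zero field gives, for either average,
$$\tfrac12|c|_\kappa^2\le\langle f(\hat\phi)\rangle+\tfrac12\sum_pa_p|c_p|^2\le\sum_ps_pw_p\cdot c_p\le\Gamma|c|_\kappa .$$
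So $|c|_\kappa\le2\Gamma$. The stated bounds follow, because $|y_*^J|^2=\sum_p(1+a_p)|c_p|^2\le\kappa|c|_\kappa^2$.

For two noise values $w,w'$, subtracting the optimality conditions gives
$$|c-c'|_\kappa^2\le\sum_ps_p(w_p-w_p')\cdot(c_p-c_p').$$
By (B.2), $|c-c'|\le\sqrt\kappa\,|c-c'|_\kappa\le2\sqrt\kappa\,|w-w'|$. ∎
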